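# Markov Meshes, Gibbs Distributions, and the Exact Sampling of Strongly Mixing Fields in Two Sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract**—A causal image model, or Markov mesh, is sampled in one pass over the lattice. A noncausal Markov random field (MRF) is ordinarily sampled by stochastic relaxation, which is correct only in the limit. We show that hidden variables can remove the limit. Every positive, finite-state, finite-range MRF on a box in $\mathbb Z^d$ that has strong spatial mixing is *exactly* the output of two raster sweeps. The first generates a nearest-neighbor Markov mesh on the box, enlarged by a border of logarithmic width. The second runs backward and is deterministic. The number of states per site does not depend on the size of the box. Such a field on $N$ sites is therefore a marginal of a Bayesian network of size $O(N)$, and, given the transition probabilities, it can be sampled exactly in $O(N)$ steps in the worst case. These probabilities depend on the site and on the field; we compute them to accuracy $\delta$ in $N\delta^{-O(1)}$ operations. The results cover the Ising ferromagnet at every temperature above the critical one, in an arbitrary external field.

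**Index Terms**—Bayesian network, causal model, exact sampling, Gibbs distribution, hierarchical model, Markov mesh, spatial mixing.

## I. Introduction

Markov image models are of two kinds. *Causal* models are generated pixel by pixel in one scan, but they form a narrow class. *Noncausal* models, or Gibbs distributions, allow any local energy, but come with no direct recipe for producing a picture. On the line the two kinds coincide. In the plane they do not.

Geman and Geman [16] chose the noncausal models and supplied the Gibbs Sampler, whose local updates converge to the desired distribution as the number of sweeps tends to infinity. They also observed that adjoining an unobservable process to a local model can make all the observable pixels interact. We ask whether this second idea makes the iteration in the first unnecessary. Can a fixed number of sweeps, with a fixed amount of hidden information at each site, produce a Gibbs distribution exactly, however large the lattice?

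There is reason to expect a negative answer. Even at high temperature, the conditional law of a pixel given those already scanned generally depends on a whole row. The known perfect samplers for general fields handle this dependence by occasionally working much longer, or storing much more, than usual. Cutting off those occasions introduces an error.

We prove that two sweeps suffice under strong spatial mixing. After a local change of variables which makes the interaction weak, the method is as follows.

1) Two independent pictures of pure noise are drawn.

2) The lattice is divided at random into *territories* of all scales. Each territory inspects a random portion of the two pictures and computes one random sign.

3) Each territory keeps one picture or the other, according to its sign.

The forward sweep performs the first two steps, and the backward sweep distributes the signs. Nothing is redrawn, and the resulting patchwork has precisely the required law.

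This is a representation theorem. The transition probabilities must be prepared in advance, and our bound on the number of states, although independent of the lattice, is far too large for practice. We have not been able to remove the backward sweep or the mixing assumption.

Section II contains the definitions and Section III a comparison with earlier work. The sampler is described in Section IV, the theorems are stated in Section V, and examples follow in Section VI. The proofs are in the Appendix.

## II. Gibbs Distributions and Markov Meshes

Let $S=\{0,\dots,m-1\}^d$, with $d\ge2$ and $N=m^d$. Distances are in the maximum norm. A *Gibbs distribution* with $L$ levels and range $r$ has the form

$$\pi(x)=\frac1Z\exp\Big(-\sum_C V_C(x)\Big),\qquad x\in\{0,\dots,L-1\}^S. \tag{2.1}$$

Here $C$ runs over sets of diameter at most $r$, and the real-valued potential $V_C$ depends only on the coordinates in $C$. Homogeneity is not assumed. Boundary conditions and data may thus be absorbed into the potentials. A line process may be included by enlarging the state of each pixel.

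We say that $\pi$ has *strong spatial mixing*, with constants $\Gamma,\gamma>0$, if

$$\left|\log\frac{\pi(X_s=x\mid X_B=y)}{\pi(X_s=x\mid X_B=y')}\right|\le \Gamma e^{-\gamma|s-t|} \tag{2.2}$$

for every level $x$, whenever $B\subset S$, $s\notin B$, $t\in B$, and $y,y'$ differ only at $t$. This is a ratio form of the condition of Dobrushin and Shlosman [9]. For uniformly bounded potentials it is equivalent to the corresponding bound on differences of probabilities.

A nearest-neighbor *Markov mesh* on a box $S^+$, with finite state space $\Sigma$, is a process $Y$ for which

$$P(Y=y)=\prod_{s\in S^+}p_s(y_s\mid y_{s-e_1},\dots,y_{s-e_d}), \tag{2.3}$$

where the $p_s$ are transition probabilities and the $e_i$ are the unit vectors. A *backward recursion* is a deterministic rule

$$W_s=\psi_s(Y_s,W_{s+e_1},\dots,W_{s+e_d}),\qquad W_s\in\Sigma. \tag{2.4}$$

Arguments outside $S^+$ are omitted. One raster scan generates $Y$, and one scan in the reverse order computes $W$.

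## III. Related Causal Models and Samplers

Markov meshes are due to Abend, Harley, and Kanal [1]. Their relation to noncausal fields was studied by Besag [6], Pickard [24], and Goutsias [19]. For probabilistic cellular automata see Goldstein *et al.* [18]. A positive mesh is a Gibbs distribution, but the converse requires special relations among the potentials.

For a general planar field, exact recursions carry an entire row of the lattice [14], and exact multiscale representations carry the boundaries of subsquares [21]. In both cases the number of states is exponential in $m$. Truncated recursions [29] are smaller but approximate.

Under strong spatial mixing, the Gibbs Sampler with randomly chosen sites approaches equilibrium in $O(N\log N)$ updates [22], and this order is necessary [20]. Exact sampling is possible by coupling from the past [25]. *Expected* linear time was achieved by Fill and Huber [13] for certain weak interactions, and by Feng, Guo, and Yin [12] and Anand and Jerrum [3] under strong spatial mixing. Spinka [28] represents mixing fields as functions of independent variables, with a random coding radius. In each of these exact methods the time or the radius is a random variable whose typical size is controlled. We bound the time and the storage at each site on every run, and the order of operations is fixed beforehand. We know of no earlier result of this kind for general mixing fields.

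Several ingredients are borrowed.

- The reduction from mixing to weak interaction is in the spirit of Olivieri and Picco [23].
- The division of a sparse set into islands of increasing scale comes from Gács [15]; see also [10].
- Constant counterterms are standard in rigorous renormalization [7].
- Our "eligible" sets have the distribution introduced by Shearer [27].
- Exchanging two copies of a field on a cluster is a device of disagreement percolation [5].
- Identity (4.1) below is a form of the skew-symmetric construction of densities [4].
- Reserving separate rows for separate scales goes back to Robinson [26].

## IV. Two-Sweep Sampler: General Description

Let $\xi,\xi'$ be independent with law $\mu$, and let $|g|\le1$. Keep $\xi'$ with probability $(1+g(\xi,\xi'))/2$, and otherwise keep $\xi$. The result has density

$$1+\tfrac12Eg(\xi,x)-\tfrac12Eg(x,\xi') \tag{4.1}$$

with respect to $\mu$. There is no need to evaluate $g$: a random sign with mean $g$ will do.

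One such choice can at most double a probability, whereas a Gibbs density can be exponentially large in $N$. We therefore write that density as an average of products of factors (4.1), one for each territory. Each territory computes its sign using only its own storage. This is why the storage needed at a site does not grow with the number of scales.

The computation is organized on a pyramid. Put $b=3^d$ and $M=4b$, and let $n$ be the least integer with $M^n\ge m$. For $0\le j\le n$, the *cells of level $j$* are the nonempty sets

$$S\cap M^j\big(c+[0,1)^d\big),\qquad c\in\mathbb Z^d.$$

The distance between cells of one level is the distance between their indices $c$. Parents and children are defined by inclusion.

A *pyramid scheme of radius $\rho$* attaches four finite-valued variables to each cell. In the following, "nearby" means on the same level and within distance $\rho$.

1) The *draw* variables are independent.

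2) The *down* variable is a function of the nearby draws and the parent's down variable.

3) The *up* variable is sampled from a law determined by the draw and down variables of nearby cells and the up variables of their children.

4) The *select* variable is a function of the nearby up variables and the parent's select variable.

The output consists of the select variables of level $0$. We shall fit the first three kinds of variable into (2.3), and the fourth into (2.4).

## V. Two-Sweep Sampler: Mathematical Foundations

**Theorem A (Two Sweeps):** *Fix $d\ge2$, $L$, $r$, $\Gamma$, and $\gamma$. There are a finite set $\Sigma$, a map $\chi:\Sigma\to\{0,\dots,L-1\}$, and a constant $c_0$ with the following property. For every $m\ge2$ and every distribution (2.1) satisfying (2.2), there are a Markov mesh (2.3) and a backward recursion (2.4), on $S$ enlarged by a border of width at most $c_0\log m$, such that*

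$$P\big(\chi(W_s)=x_s,\ s\in S\big)=\pi(x)\qquad\text{for every }x. \tag{5.1}$$

*Moreover, $\pi$ is a marginal of a Bayesian network with $O(N)$ nodes, depth $O(\log N)$, and bounded degrees and state spaces. All bounds depend only on the five fixed parameters.*

The sweeps can be executed as diagonal wavefronts in $O(m)$ parallel steps. In general no scheme of nearest-neighbor processors with independent sources of randomness is faster in order of magnitude: after $o(m)$ steps, opposite corners would still be independent.

The heart of the proof is the case of weak interaction.

**Theorem B (Patchwork):** *There are $\varepsilon_0>0$ and $\rho$, depending only on $d$, with the following property. Let $\mu$ be a product measure on $\Xi^S$, with $\Xi$ finite. For each $s\in S$ let $\varphi_s$ depend only on the coordinates within distance $1$ of $s$, and suppose $|\varphi_s|\le\varepsilon_0$. Then the distribution proportional to*

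$$\mu(x)\prod_{s\in S}\big(1+\varphi_s(x)\big) \tag{5.2}$$

*is the law of the output of a pyramid scheme of radius $\rho$, whose state spaces are bounded in terms of $d$ and $|\Xi|$. The scheme draws two independent samples $\xi,\xi'$ from $\mu$, and its output at each site $s$ is $\xi_s$ or $\xi'_s$.*

It is essential that $\varepsilon_0$ does not depend on $|\Xi|$, since the reduction of Theorem A to Theorem B enlarges the alphabet.

**Theorem C (Tables):** *Under the hypotheses of Theorem A, given the factors $e^{-V_C}$ and $0<\delta<1/2$, the maps $\psi_s$ can be found, and all the probabilities in (2.3) computed to within $\delta$, in at most $c_1N\delta^{-c_1}$ arithmetic operations. The constant $c_1$ depends only on the five fixed parameters.*

We make no claim that the *exact* tables can be computed quickly. They necessarily contain global information. By (5.1), each $\pi(x)$ is a polynomial with integer coefficients in the table entries. If these entries are rational, every prime dividing the denominator of some $\pi(x)$ must therefore divide the denominator of an entry. Restrictions of this sort are familiar from the simulation of dice by coins in bounded time [11].

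## VI. Prior and Posterior Distributions

Condition (2.2) does not require the single-site potentials to be bounded, which is useful when they contain the data. Let $E'_y$ denote expectation, given $X_B=y$, for the field obtained by deleting $s$ and all potentials involving it. Then

$$\pi(X_s=x\mid X_B=y)\ \propto\ e^{-V_{\{s\}}(x)}\,E'_y\exp\Big(-\sum_{C\ni s,\ |C|\ge2}V_C\Big),$$

with $x$ inserted at $s$. Suppose the last sum is uniformly bounded. Then (2.2) holds as soon as changing $y_t$ changes the law of the neighbors of $s$ by an amount exponentially small in $|s-t|$, in total variation.

*Case 1: Weak coupling.* Suppose

$$\sup_s\sum_{C\ni s}(|C|-1)\|V_C\|_\infty\le\alpha<1.$$

Dobrushin's comparison theorem [17, Ch. 8] bounds that change by a constant times $\alpha^{|s-t|/r}$. With a linear blur of finite range and additive white Gaussian noise, the data enter only the single-site potentials of the posterior. Theorem A thus applies, for all data, to any sufficiently weak prior on pixels and lines when the noise variance is sufficiently large.

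*Case 2: The Ising ferromagnet.* Ding, Song, and Sun [8] prove that, on any finite graph and in any external field,

$$E(X_u\mid X_t=1)-E(X_u\mid X_t=-1)$$

is at most its value in zero field. That value is twice the zero-field correlation of $X_u$ and $X_t$. Above the critical temperature this correlation decays exponentially [2], uniformly over subgraphs of $\mathbb Z^d$ by Griffiths' inequality. Conditioning on further sites only deletes them and changes the field. A monotone coupling now gives the required bound in total variation.

Theorem A therefore covers this prior and all its posteriors under independent, sitewise degradation with positive likelihoods. The tables depend on the data, but $\Sigma$ does not.

## VII. Concluding Remarks

For strongly mixing fields, indefinite relaxation can be traded for a bounded amount of hidden structure at each site, with no error. The hidden process is causal, and the second sweep serves only to decode it.

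We do not know whether every such field is a sitewise function of a single finite-state mesh. Nor does the method reach critical points or coexisting phases, and so it does not replace annealing in the search for a posterior mode.

## Appendix: Proofs of Theorems

### Background and Notation

We begin in the setting of Theorem B. Expectation under $\mu$ is written $\langle\cdot\rangle$. The number $\varepsilon>0$ is sufficiently small in terms of $d$, and $\varepsilon_0=\varepsilon^2$. Constants $C$ depend only on $d$. "First" refers to lexicographic order.

Two cells are *close* if they have the same level and distance at most $2$. Two sets of cells are close if some cell of one is close to some cell of the other. Connectedness refers to this relation. Since $M=4b$, we have two facts.

- **(F1)** Cells within distance $M$ have parents within distance $1$.
- **(F2)** In a connected set of at least $2b$ cells, each cell is within distance $M$ of at least $2b$ of them.

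A *slot* is a nonempty connected set of fewer than $2b$ cells. Its *zone* consists of the cells of its level within distance $1$ of it. Slots of one level that are not close have disjoint zones. When comparing different levels we identify a set of cells with its set of sites.

There are two kinds of *atoms*. Each site $s$ gives an atom of level $0$, which occupies the cell $\{s\}$ and has weight $\varphi_s$. Each slot $\sigma$ gives a *counterterm* of the same level as $\sigma$, which occupies the cells of $\sigma$ and has a constant weight $\kappa_\sigma$, to be chosen. For a set $H$ of atoms, let $\varphi_H$ be the product of the weights. Then

$$\sum_H\varphi_H=\prod_\sigma(1+\kappa_\sigma)\prod_s(1+\varphi_s). \tag{A.1}$$

Let $O_j(H)$ be the set of level-$j$ cells containing a cell occupied by an atom of $H$ of level at most $j$. By (F1), each such atom lies in one component of $O_j(H)$. A component is *small* if it has fewer than $2b$ cells. We call $H$ *$j$-clean* if $O_i(H)$ has no small component for any $i<j$.

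An *island of level $j$* is a pair $(\sigma,T)$, where $\sigma$ is a slot of level $j$, and $T$ is a $j$-clean set of atoms of levels at most $j$ with $O_j(T)=\sigma$. Islands $(\sigma,T)$ and $(\sigma',T')$ of levels $i\le j$ are *compatible* if $\sigma$ is not close to $O_i(T')$. Compatible islands share no atoms. Their weights depend on disjoint coordinates, since their site atoms are at distance at least $3$.

Finally, a *label* for a cell consists of a subset of its children, called *selected*, and two lists (subsets) of the atoms of its level that occupy it. Let $\Lambda_c$ be the number of labels for $c$. Then $\Lambda_c\le\Lambda$, a constant depending only on $d$.

### Proof of Theorem B

We first state five lemmas and deduce the theorem from them.

**Lemma 1:** *Every set $H$ of atoms is the union of exactly one family of pairwise compatible islands. If $H^j$ is the union of those of level at least $j$, then the slots of those of level $j$ are the small components of $O_j(H^j)$.*

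We call these the islands of $H$.

**Lemma 2:** *The counterterms can be chosen so that, for every slot $\sigma$, $|\kappa_\sigma|\le\varepsilon$ and*

$$\sum_{T:\ (\sigma,T)\text{ is an island}}\langle\varphi_T\rangle=0. \tag{A.2}$$

For each pair of distinct close slots, toss a fair coin to choose a winner. A slot is *eligible* if it wins all its tosses. This has probability $p_\sigma\ge p$, where $p>0$ depends only on $d$. Let $\mathcal E$ be the set of eligible slots. Distinct eligible slots are never close. Slots that are pairwise not close, including slots of different levels, are eligible independently.

Let $w(H)$ be the product of $1/p_\sigma$ over the slots of the islands of $H$. For $\mathcal F\subset\mathcal E$, put

$$f_{\mathcal F}=\sum_{H:\ \text{all island slots of }H\text{ are in }\mathcal F}w(H)\varphi_H.$$

Averaging over the tosses gives

$$Ef_{\mathcal E}=\sum_H\varphi_H. \tag{A.3}$$

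Now fix $\mathcal E$, and let $\sigma\in\mathcal E$ have level $j$. A *diagram at $\sigma$* is a pair $D=(A,B)$ of sets of atoms satisfying two conditions.

- **(D1)** $A$ has exactly one island of level at least $j$, and its slot is $\sigma$. The set $B$ has none.
- **(D2)** For $i<j$, the slot of each level-$i$ island of $A$ is eligible and close to $O_i(B^{i+1})$. The same holds with $A$ and $B$ exchanged.

Write

$$Q_i=O_i(A^i\cup B^i),\qquad P_i=O_i(A^{i+1}\cup B^{i+1}).$$

Let $I(D)$ consist, for all $i<j$, of the eligible slots of level $i$ that are close to $P_i$. It includes the slots of all islands of $A$ and $B$ below level $j$.

**Lemma 3:** *For $i\le j$, let $F_i$ be the union of the sites within distance $1$ of a site atom of $A\cup B$, the slots in $I(D)$ of level below $i$, and the cells of $O_i(A\cup B)$. Every level-$i$ cell meeting $F_i$ is within distance $1$ of $Q_i$. Consequently, $F_j$ lies in the zone of $\sigma$, and $F_i$ avoids the zone of every eligible slot of level $i$ outside $I(D)\cup\{\sigma\}$.*

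Give each slot an independent fair bit $a_\sigma$. Call the slot *active* if it is eligible and $a_\sigma=1$. Define

$$\Delta_D=w(A)w(B)\big(\varphi_A\langle\varphi_B\rangle-\varphi_B\langle\varphi_A\rangle\big),$$

$$\Phi_\sigma=2a_\sigma\sum_{D\text{ at }\sigma}\Delta_D\prod_{\tau\in I(D)}2(1-a_\tau).$$

**Lemma 4:** *With $E_a$ denoting the average over these bits,*

$$E_a\prod_{\sigma\in\mathcal E}(1+\Phi_\sigma)=f_{\mathcal E}.$$

**Lemma 5:** *There is a pyramid scheme of the kind described in Theorem B whose output, given $\mathcal E$ and $a$, has density $\prod_{\sigma\in\mathcal E}(1+\Phi_\sigma)$ with respect to $\mu$.*

By Lemmas 4 and 5 and (A.3), the unconditional density of the output is (A.1). The output law is thus proportional to (5.2), which proves the theorem. It remains to prove the lemmas.

*Proof of Lemma 1:* If $O_j(H_1)$ and $O_j(H_2)$ are not close, then by (F1) neither are $O_i(H_1)$ and $O_i(H_2)$ for $i\le j$. In that case $H_1\cup H_2$ is $j$-clean if and only if both sets are.

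Start with $H^0=H$, which is $0$-clean. Given the $j$-clean set $H^j$, split off the atoms of level at most $j$ in each small component of $O_j(H^j)$. By the preceding observation, these pieces are islands and the remainder $H^{j+1}$ is $(j+1)$-clean. There is only one cell of level $n$, so $H^{n+1}$ is empty. The islands obtained are pairwise compatible.

Conversely, take a compatible family. The same observation shows, by downward induction on $j$, that the union of its members of level at least $j$ is $j$-clean, and that the small components of this union at level $j$ are exactly the family's level-$j$ slots. The splitting procedure therefore recovers the family. Q.E.D.

*Proof of Lemma 2:* Suppose the counterterms below level $j$ have been chosen. For a set $\tau$ of fewer than $2b$ cells of level $j$, let

$$z(\tau)=\sum_T\langle\varphi_T\rangle. \tag{A.4}$$

The sum is over $j$-clean sets $T$ with $O_j(T)\subset\tau$ that consist of site atoms and counterterms of level below $j$. The empty set contributes $1$.

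We count these sets. Let $T$ have $t_i$ atoms of level $i$, and $t$ atoms in all. Let $i<j$. By (F1) and (F2), if a cell of level $i+1$ contains a cell of $O_i(T)$, then at least $2b$ cells of $O_i(T)$ have parents within distance $1$ of it. Each cell of $O_i(T)$ is counted in this way at most $b$ times. Hence

$$|O_{i+1}(T)|\le\tfrac12|O_i(T)|+2b\,t_{i+1},\qquad |O_0(T)|\le2b\,t_0,$$

and so $\sum_{i\le j}|O_i(T)|\le4bt$.

The set $T$ can be encoded by labeling the cells of $\tau$ and of the $O_i(T)$, in breadth-first order, with their children in $O_{i-1}(T)$ and their atoms. Consequently,

$$\#\{T:|T|=t\}\le\Lambda^{2b+4bt}. \tag{A.5}$$

For $j\ge1$, a single atom of level below $j$ is not $j$-clean. Therefore

$$|z(\tau)-1|\le\sum_{t\ge2}\Lambda^{2b+4bt}\varepsilon^t\le C\varepsilon^2.$$

For $j=0$ the bound $C\varepsilon^2$ follows directly from $|\varphi_s|\le\varepsilon^2$.

Define the counterterms of level $j$, in order of increasing slot size, by requiring

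$$z(\tau)\prod_{\sigma\subset\tau}(1+\kappa_\sigma)=1 \tag{A.6}$$

whenever $\tau$ is a slot. The product is over the slots of level $j$ contained in $\tau$, including $\tau$ itself. Both factors are multiplicative over the components of $\tau$, so (A.6) holds for every $\tau$ with fewer than $2b$ cells. Möbius inversion gives

$$\log(1+\kappa_\sigma)=-\sum_{\tau\subset\sigma}(-1)^{|\sigma\setminus\tau|}\log z(\tau). \tag{A.7}$$

Thus $|\kappa_\sigma|\le C\varepsilon^2\le\varepsilon$.

Counterterms of level $j$ do not affect $j$-cleanness. The left side of (A.6) is therefore the sum of $\langle\varphi_T\rangle$ over all $j$-clean sets of atoms of level at most $j$ with $O_j(T)\subset\tau$. Since this sum is $1$ for every $\tau\subset\sigma$, a second Möbius inversion yields (A.2). Q.E.D.

*Proof of Lemma 3:* A cell of $O_i(A\cup B)$ either belongs to $Q_i$ or meets a slot in $I(D)$ of lower level. So we need only consider the first two parts of $F_i$.

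For $i=0$ the assertion holds because all site atoms lie in $Q_0$. Assume it for some $i<j$. The set $Q_i$ is the union of $P_i$ and some level-$i$ slots in $I(D)$. Every level-$i$ slot in $I(D)$ lies within distance $4b-2$ of $P_i$. So all level-$i$ cells meeting the first two parts of $F_{i+1}$ are within distance $4b-1$ of $P_i$. The parents of $P_i$ lie in $Q_{i+1}$, and (F1) completes the induction.

For the consequences, note first that $Q_j=\sigma$. Next, an eligible slot of level $i$ outside $I(D)\cup\{\sigma\}$ is close neither to $P_i$ nor to another eligible slot. Its distance from $Q_i$ is therefore at least $3$. Q.E.D.

*Proof of Lemma 4:* We first show that

$$\langle f_{\mathcal F}\rangle=1\qquad\text{for every }\mathcal F\subset\mathcal E. \tag{A.8}$$

Let $\tau$ have *minimal* level in $\mathcal F$. Whether an island $(\tau,T)$ is compatible with islands in the other slots of $\mathcal F$ does not depend on $T$. By independence and (A.2), the terms using $\tau$ have total expectation zero. We may thus delete $\tau$ and continue until we reach $f_\emptyset=1$.

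Call $\mathcal F\subset\mathcal E$ *closed* if, along with any slot, it contains all eligible slots of lower level inside that slot's zone. Let $\mathcal F$ be closed, let $\sigma$ have *maximal* level $j$ in $\mathcal F$, and set $\mathcal F'=\mathcal F\setminus\{\sigma\}$. We claim that

$$f_{\mathcal F}-f_{\mathcal F'}=\sum_{D\text{ at }\sigma}\Delta_D\,f_{\mathcal F'\setminus I(D)}. \tag{A.9}$$

Consider the pairs $(H,H')$ in which the islands of $H$ have slots in $\mathcal F$, one of them being $\sigma$, and those of $H'$ have slots in $\mathcal F'$. These pairs correspond bijectively to decompositions

$$H=A\cup G,\qquad H'=B\cup G', \tag{A.10}$$

where $D=(A,B)$ is a diagram at $\sigma$ and the islands of $G$ and $G'$ have slots in $\mathcal F'\setminus I(D)$.

To obtain (A.10), begin with $A$ equal to the island of $H$ in $\sigma$, and $B$ empty. For $i=j-1,\dots,0$, take the eligible level-$i$ slots close to the current $O_i(A\cup B)$. Add the islands of $H$ in these slots to $A$, and those of $H'$ to $B$. An island of $H$ is not close to $O_i(H^{i+1})$, so each island added to $A$ is close to $O_i(B^{i+1})$. The same holds for $B$, and (D2) follows.

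Conversely, let $D$, $G$, and $G'$ be given. By closedness and Lemma 3, $I(D)\subset\mathcal F'$. We check that an island from $D$ is compatible with an island from $G$ or $G'$, with slot $\tau$ of level $l$.

- If the levels are equal, the slots are distinct and eligible, hence not close.
- If $\tau$ has the lower level, it is not close to $P_l$, because $\tau\notin I(D)$.
- If $\tau$ has the higher level, the other slot lies in $F_l$ and avoids the zone of $\tau$. Compatibility follows from (F1).

So the unions in (A.10) have the expected islands, and the preceding procedure recovers $D$. This proves the bijection.

Now sum

$$w(H)w(H')\big(\varphi_H\langle\varphi_{H'}\rangle-\varphi_{H'}\langle\varphi_H\rangle\big)$$

over all the pairs. By (A.8), the result is the left side of (A.9). If instead we use (A.10), the weights and expectations factor. In each of the two terms, one of the sums over $G$ and $G'$ gives $f_{\mathcal F'\setminus I(D)}$, and the other gives its expectation, which is $1$. This is the right side of (A.9).

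Finally, we prove by induction on the size of a closed set $\mathcal F$ that

$$E_a\prod_{\tau\in\mathcal F}(1+\Phi_\tau)=f_{\mathcal F}.$$

The set $\mathcal F'$ is closed and, by Lemma 3, so is $\mathcal F'\setminus I(D)$. The product over a closed set involves only the bits of that set. Moreover, the factor $\prod_{\tau\in I(D)}2(1-a_\tau)$ has mean one, and it vanishes unless $\Phi_\tau=0$ for all $\tau\in I(D)$. Expanding $1+\Phi_\sigma$, we obtain

$$E_a\prod_{\tau\in\mathcal F}(1+\Phi_\tau)=f_{\mathcal F'}+\sum_D\Delta_D\,f_{\mathcal F'\setminus I(D)}=f_{\mathcal F}.$$

Take $\mathcal F=\mathcal E$. Q.E.D.

*Proof of Lemma 5:* Condition on $\mathcal E$ and $a$.

*1) Territories.* The *owner* of a level-$i$ cell is the active slot of lowest level, among levels at least $i$, whose zone contains it. The *territory* of a slot is the set of sites it owns. Territories are disjoint. Draw $\xi$ and $\xi'$, and output $\xi_s$ at sites with no owner.

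*2) Proposals.* Every cell draws an independent uniform label. The *tree* $\mathcal V$ of an active slot $\sigma$, of level $j$, consists of its zone and all cells reached from the zone by repeatedly passing to selected children. Let $A$ and $B$ be the unions of the first and second lists over $\mathcal V$. The proposal *succeeds* if:

- a) every cell of $\mathcal V$ is owned by $\sigma$;
- b) every cell of $\mathcal V$ below level $j$ selects a child or lists an atom;
- c) whenever a cell of $\mathcal V$ lists an atom, all cells occupied by that atom belong to $\mathcal V$ and have it in the corresponding list;
- d) $D=(A,B)$ is a diagram at $\sigma$, and no slot in $I(D)$ is active.

For a given diagram $D$, conditions b) and c) force

$$\mathcal V=\operatorname{zone}(\sigma)\cup\bigcup_{i<j}O_i(A\cup B),$$

and they determine all the labels there. If no slot in $I(D)$ is active, Lemma 3 shows that $\sigma$ owns these cells, and also every site on which $\varphi_A$ or $\varphi_B$ depends. Each such diagram is therefore proposed successfully with probability

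$$\prod_{c\in\mathcal V}\Lambda_c^{-1}. \tag{A.11}$$

Success or failure is determined by the labels of cells owned by $\sigma$.

*3) Local weights.* Suppose the proposal succeeds. *Seat* each atom and each island of $A$ and $B$ at its first cell. Seat each level-$i$ slot in $I(D)$ at the first cell of $P_i$ close to it. For $c\in\mathcal V$, let $u_c$ be $\Lambda_c$ times the following factors for the objects seated at $c$:

- the weight at $\xi'$ of each atom of $A$, and the weight at $\xi$ of each atom of $B$;
- $1/p_\tau$ for each island with slot $\tau$;
- $2$ for each slot in $I(D)$;
- an additional $4$ for the island in $\sigma$.

Then

$$\prod_{c\in\mathcal V}\frac{u_c}{\Lambda_c}=4\cdot2^{|I(D)|}\,w(A)w(B)\,\varphi_A(\xi')\varphi_B(\xi). \tag{A.12}$$

Also $|u_c|\le K\varepsilon^{\nu_c}$, where $K=4\Lambda p^{-2}2^{5^d}$ and $\nu_c$ is the number of atoms of $A$ seated at $c$ plus the number for $B$.

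We now redistribute these factors so that all lie in $[-1,1]$. Call the cells of $O_i(A^i)$ *live* for $A$, and those of $O_i(A^{i+1})$ *surviving* for $A$; likewise for $B$. Make the following payments, separately for $A$ and $B$.

- i) The seat of each atom pays $2b$ units to each cell that the atom occupies.
- ii) Each surviving cell pays $b$ units to its parent. The parent forwards one of these to each live cell within distance $1$, itself included, and keeps any remainder.
- iii) Each live cell pays one unit to each cell of $\mathcal V$ on its level within distance $1$.

A live cell is occupied by an atom or has a surviving child. In the first case it receives $2b$ units under i). In the second it receives at least $2b$ forwarded units under ii), by (F1) and (F2). This covers its own payments under ii) and iii). By Lemma 3, every cell of $\mathcal V$ receives at least one unit under iii).

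The net gains $e_c$ therefore satisfy

$$\sum_{c\in\mathcal V}e_c=0,\qquad e_c\ge1-4b^2\nu_c.$$

Set $v_c=u_cK^{-e_c}$. Then

$$\prod_{c\in\mathcal V}v_c=\prod_{c\in\mathcal V}u_c,\qquad |v_c|\le\big(\varepsilon K^{4b^2}\big)^{\nu_c}\le1.$$

*4) Selection.* Each cell of $\mathcal V$ draws, conditionally independently, a sign with mean $v_c$. The territory keeps $\xi'$ if the product of the signs is positive, and $\xi$ otherwise. If the proposal fails, the choice is fair.

By (A.11) and (A.12), the mean of the deciding sign, given the two pictures, is

$$g(\xi,\xi')=4\sum_Dw(A)w(B)\,\varphi_A(\xi')\varphi_B(\xi)\prod_{\tau\in I(D)}2(1-a_\tau).$$

Formula (4.1) shows that the output on the territory has density $1+\Phi_\sigma$. Different territories use disjoint sets of independent variables, and $\Phi_\tau=0$ for inactive $\tau$. This gives the asserted density.

*5) Locality.* The draw variable of a cell holds its label, the tosses and bits for those pairs and slots of which it is the first cell, and, on level $0$, the values $\xi_s,\xi'_s$. Eligibility and activity are functions of the draws within a bounded distance.

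The down variable of $c$ records which cells, within a fixed sufficiently large distance, belong to the tree of its owner, together with their labels. If $c$ is in the zone of an active slot of its own level, these are the cells of that zone. Otherwise $c$ has its parent's owner, and membership in the tree can be read from the parent's down variable.

A cell of the tree is live for $A$ exactly when its first list is nonempty or one of its selected children survives for $A$. It survives exactly when its component of live cells has at least $2b$ members, which is decided within distance $M$. The same holds for $B$. We store these bits, and the cell's own draw and down variables, in its up variable. Conditions b)–d), the payments, and $v_c$ are then locally computable in the up pass. For a), a cell checks whether a selected child lies in the zone of an active slot of the child's level.

A cell that detects a violation uses $v_c=0$. Any other value is truncated to $[-1,1]$, which changes nothing for a successful proposal. Each cell passes upward its own sign, multiplied by the values passed by its selected children with the same owner. If the proposal fails, the product over the zone includes a sign of mean zero, so the choice is fair and independent of the other territories.

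Finally, in the select pass, cells in an active zone of their own level form this product, and other cells copy their parent's choice. The default choice is $\xi$. All radii depend only on $d$, and all state spaces only on $d$ and $|\Xi|$. Q.E.D.

### Proof of Theorem A

*1) Reduction to weak interaction.* Fix an integer $k\ge r$, and put

$$\delta_k=\sum_{u\in\mathbb Z^d,\ |u|>k}\Gamma e^{-\gamma|u|}.$$

Order the sites first by their residue classes modulo $k+1$, and arbitrarily within each class. Let $B(s)$ be the set of sites preceding $s$, and $B_k(s)$ the set of those within distance $k$. All sites in $B_k(s)$ belong to earlier classes. Define

$$q_s(x)=\pi\big(X_s=x_s\mid X_{B_k(s)}=x_{B_k(s)},\ X_t=0\text{ for }|t-s|>k\big),$$

and let $q=\prod_sq_s$.

The distribution $q$ can be generated from independent finite random tables. The table at $s$ gives a value of $x_s$ for each configuration on $B_k(s)$. Write $\Psi$ for the map from tables to pictures. There are $(k+1)^d$ classes, so $\Psi$ has range at most $k(k+1)^d$.

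Now let

$$h(x)=\log\frac{\pi(x)}{q(x)}=\sum_s\log\frac{\pi(x_s\mid x_{B(s)})}{q_s(x)}.$$

Each numerator is an average of conditional probabilities that differ from $q_s$ only in the values prescribed beyond distance $k$. By (2.2), each summand is at most $\delta_k$ in absolute value. If $x_t$ is changed, the summands with $|s-t|>k$ change by at most $\delta_k$ in total, again by (2.2). Hence $h$ changes by at most

$$\delta'_k=3(2k+1)^d\delta_k.$$

On the other hand, by (2.1), $h$ is a sum of terms each involving a set of diameter at most $2k$. Starting from the zero picture, insert the coordinates of $x$ one at a time. This gives

$$h(x)=h(0)+\sum_th_t(x),$$

where $|h_t|\le\delta'_k$ and $h_t$ depends only on the sites within distance $2k$ of $t$.

Group the sites into blocks of side $\ell=k(k+1)^d+2k$. Let $\xi_c$ be the collection of tables in block $c$, and set

$$1+\varphi_c(\xi)=\exp\sum_{t\in c}h_t(\Psi(\xi)).$$

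Then $\varphi_c$ involves only blocks within distance $1$ of $c$, and $|\varphi_c|\le\exp(\ell^d\delta'_k)-1$. Since $\delta_k$ decays exponentially, this is at most $\varepsilon_0$ for some $k$ independent of $m$.

Apply Theorem B on the lattice of blocks, whose side is $m'=\lceil m/\ell\rceil$. The image of its output under $\Psi$ has law proportional to $qe^h=\pi$. To compute $\Psi$, we add one *output variable* per block, which reads the select variables within distance $1$. There are $O(N)$ cells and $O(\log N)$ levels, so we have the asserted Bayesian network.

*2) Arrangement in two sweeps.* Put $R=2(\rho+1)$, $o_0=0$, and $o_i=M^{i-1}$ for $i\ge1$. All formulas below are coordinatewise. Place the variables of the level-$i$ cell with index $c$ at

$$M^i(c+t)+o_i,$$

where $t=-2R,\,-R,\,R,\,1$ for the draw, down, up, and select variables, respectively. Then truncate each coordinate to the interval $[-i,m'+i]$. Place the output variable of block $c$ at $c$.

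With this placement, every draw, down, or up variable lies at or after all its inputs in each coordinate. Every select or output variable lies at or before all its inputs. Within one level this follows from $R>\rho$. Between levels it follows from

$$Mc_{\rm parent}\le c_{\rm child}<M(c_{\rm parent}+1),\qquad M(\rho+1)+R\le MR.$$

Truncation preserves these orders. Indeed, down variables are truncated only from below, up and select variables only from above, and the intervals widen with the level.

Join each input to the variable using it by a monotone path, or *wire*, that changes one coordinate at a time. We claim that boundedly many wires and variables meet any point.

A coordinate of a variable of level $i\ge1$ is $-i$, or $m'+i$, or is congruent to $M^{i-1}$ modulo $M^i$. Any integer is thus a coordinate for at most three levels, counting level $0$. Since $d\ge2$, every point of a wire shares a coordinate with one of its endpoints, and the levels of the endpoints differ by at most one. So only boundedly many levels contribute at a given point. The variables and wires of a level-$i$ cell stay within $O(M^i)$ of it, so each level contributes boundedly many. This proves the claim.

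Return to the pixel lattice by the map $x\mapsto\ell x+\ell-1$, and add backward wires from each output variable to the pixels of its block. Everything lies within $O(\log m)$ of $S$.

Let $Y_s$ list the draw, down, and up variables at $s$, together with the values on the forward wires through $s$. Let $W_s$ list the remaining variables and wire values, with one designated entry for the pixel value. Variables sharing a site are evaluated in the order of the scheme. Then $Y$ satisfies (2.3), $W$ satisfies (2.4), and both have boundedly many states. Taking $\chi$ to be the designated entry gives (5.1). Q.E.D.

### Proof of Theorem C

By the Markov property, the $q_s$, and hence the $\varphi_c$, are obtained from nearby factors $e^{-V_C}$ in a bounded number of operations. The wiring and the maps $\psi_s$ take $O(N)$ operations. Every transition probability is an explicit function of such local quantities and boundedly many counterterms, and is uniformly Lipschitz in the counterterms. It is therefore enough to approximate each $\kappa_\sigma$ to within $\delta$.

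Proceed upward through the levels, keeping all approximations in $[-\varepsilon,\varepsilon]$. Level $0$ can be computed exactly. Suppose the errors below level $j$ are at most $\delta$. Evaluate (A.4) with these approximations, retaining only sets of at most $t_*$ atoms. By (A.5), the error is at most

$$\sum_{t>t_*}\Lambda^{2b+4bt}\varepsilon^t+\delta\sum_{t\ge2}t\,\Lambda^{2b+4bt}\varepsilon^{t-1}\le C2^{-t_*}+C\varepsilon\delta.$$

By (A.7), $\kappa_\sigma$ is a rational function of the $z(\tau)$, with Lipschitz constant at most $C$ near $1$. For small $\varepsilon$ and some $t_*=O(\log(1/\delta))$, the error in $\kappa_\sigma$ is again at most $\delta$.

The retained sets can be enumerated through their label sequences in $e^{O(t_*)}$ operations. Each expectation involves at most $bt_*$ finite-valued coordinates, and so also costs $e^{O(t_*)}$. There are $O(N)$ slots. Q.E.D.
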